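# On the Price of an Unknown Spectrum in General High-rank Matrix De-noising

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\widehat A=A+E$, where $A$ is an arbitrary symmetric $n\times n$ matrix and $E$ has arbitrary known eigenvalues and uniformly random eigenvectors. We determine, up to logarithmic factors, how much squared Frobenius error is caused by not knowing the spectrum of $A$. When $A$ and $E$ have bounded spectral norm, the error itself can be of order $n$, and the answer is $\sqrt n$.

1. *Optimal shrinkage for every noise spectrum*: a polynomial-time estimator comes within $O(\sqrt n\log^4n)$ of the best estimator that is told all eigenvalues of $A$. No rank, gap or regularity condition is placed on either spectrum.
2. *Matching lower bound*: for some noise spectra, every estimator loses $\sqrt n/\mathrm{polylog}(n)$.
3. *Model selection*: the upper bound also holds against the best choice, in hindsight, of eigenvalues for the eigenvectors of $\widehat A$. This includes truncated SVD at every rank.

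## 1 Introduction

Suppose a symmetric matrix $A$ of possibly full rank is observed as $\widehat A=A+E$ with $\|E\|_2\le\delta$. Du, Wang and Singh [10] showed that, for positive semi-definite $A$, truncating the SVD of $\widehat A$ turns this spectral-norm guarantee into a multiplicative Frobenius-norm guarantee. They asked how to choose the cut-off without knowing the spectrum of $A$, and what the minimax risk is when the spectrum is given. Both lead to one question: *can an estimator that knows nothing about the spectrum do as well as the best estimator that knows all of it?*

We answer it for errors with an arbitrary spectrum and a random orientation:
$$E=O\,\mathrm{diag}(b_1,\dots,b_n)\,O^\top,\qquad O\text{ Haar orthogonal},\qquad \max_j|b_j|\le\delta. \tag{1}$$
Every orthogonally invariant noise has this form conditionally on its eigenvalues. The $b_j$ are known, since signal and noise cannot be told apart without information on them. Section 2.2 allows approximate knowledge.

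There are two natural benchmarks:
$$R^*(A)=\inf_{\check A}\sup_{Q\text{ orthogonal}}\mathbb E\big\|\check A(QAQ^\top+E)-QAQ^\top\big\|_F^2,\qquad \mathrm{opt}=\min_{X:\,X\widehat A=\widehat AX}\|X-A\|_F^2 .$$
The first is the minimax risk given the spectrum. The second is the error of an oracle that sees $A$ but must keep the eigenvectors of $\widehat A$. Averaging an estimator over conjugations does not increase its worst-case risk, and the averaged estimator commutes with $\widehat A$. Hence $R^*(A)\ge\mathbb E\,\mathrm{opt}$.

**Signals of bounded rank.** Asymptotically optimal shrinkage is known for white noise [11] and for invariant noise with a limiting spectrum [17]. Only finitely many eigenvalues are informative in this regime.

**Signals of high rank.** Following Ledoit and Péché [14], Bun, Allez, Bouchaud and Potters [6] used the replica method to derive the limiting optimal rule for general invariant noise. In free probability it corresponds to a conditional expectation computed by Biane [5]. Semerjian [20] studies its Bayes optimality through polynomial estimators, and [19] assumes its optimality to derive the asymptotic risk under Gaussian noise. Quantitative results on the oracle eigenvalues exist for Wigner noise [7, 8] and for sample covariance matrices with regular spectra [15].

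We know of no finite-sample guarantee for general noise spectra. One obstacle is that the rule of [6] requires inverting the Stieltjes transform of the noise, and that inverse has many branches.

**Notations.** We write $\langle X\rangle=n^{-1}\mathrm{tr}\,X$, $L=\log n$ and $z=x+\mathrm it$. The letters $C,c$ denote positive absolute constants. The divided difference of $H$ is $H[w,w']$.

Let $(y_i,u_i)$ be eigenpairs of $\widehat A$, chosen to diagonalize $E$ within each eigenspace, and let $e_i=u_i^\top Eu_i$. For any numbers $\hat e_i$,
$$\Big\|\sum_i(y_i-\hat e_i)u_iu_i^\top-A\Big\|_F^2=\mathrm{opt}+\sum_i(\hat e_i-e_i)^2. \tag{2}$$
Let $\mu_1,\mu_2$ be the empirical spectral distributions of $A,E$. For $\Im w>0$ put
$$g_j(w)=\int\frac{d\mu_j(b)}{b-w},\qquad F_j=-\frac1{g_j},\qquad H_j(w)=F_j(w)-w,\qquad \kappa_j(w)=\frac{\Im H_j(w)}{\Im w}.$$
Finally, $G=(\widehat A-z)^{-1}$, $\hat g=\langle G\rangle$ and $\hat F=-1/\hat g$.

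## 2 Frobenius-norm Oracle Inequality and Applications

**Theorem 2.1.** *Let $n\ge2$ and $M\ge\delta$. The estimator $\widetilde A$ of Section 2.1 is computed from $\widehat A$, $b$ and $M$ by one eigendecomposition and polynomially many arithmetic operations. For every symmetric $A$,*
$$\mathbb E\|\widetilde A-A\|_F^2\le\mathbb E\,\mathrm{opt}+Ck\delta^2+CM^2\sqrt n\,\log^4n,$$
*where $k$ is the number of eigenvalues of $A$ outside $[-M,M]$.*

**Remark 2.1.** The bound does not depend on the size of the $k$ largest eigenvalues. Both spectra may have atoms, outliers, or structure at any scale. The theorem also shows that $R^*(A)$ equals $\mathbb E\,\mathrm{opt}$ up to the same error.

The power $\sqrt n$ is optimal, even against the weaker benchmark $R^*$.

**Theorem 2.2.** *For all large $n$ and every $M>0$ there is $b\in[0,M]^n$ such that every estimator $\check A$ satisfies*
$$\sup_{\|A\|_2\le M}\Big\{\mathbb E\|\check A-A\|_F^2-R^*(A)\Big\}\ge\frac{M^2\sqrt n}{\log^Cn}.$$

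For signals of high rank, Theorem 2.1 is multiplicative.

**Corollary 2.1 (Extensive rank).** *If $\|A\|_2\le M$ and $\mu_1,\mu_2$ have positive variance, then*
$$\mathbb E\|\widetilde A-A\|_F^2\le\Big(1+\frac{CM^4}{\mathrm{Var}(\mu_1)\mathrm{Var}(\mu_2)}\cdot\frac{\log^4n}{\sqrt n}\Big)R^*(A).$$

**Corollary 2.2 (Power-law spectral decay).** *Let $A$ have eigenvalues $j^{-\beta}$ with $\beta>1/2$, and suppose $r=\delta^{-1/\beta}$ lies in $[\sqrt nL^4,n]$. For a suitable $M$,*
$$\mathbb E\|\widetilde A-A\|_F^2\le R^*(A)+C\delta^{2-1/\beta}\big(\sqrt nL^4/r\big)^{1/(2\beta+1)}.$$

The squared-error rate for truncated SVD in [10] is $\delta^{2-1/\beta}$. The excess risk above is of smaller order once $r\gg\sqrt nL^4$.

### 2.1 The estimator

Rescale so that $M=1$, and set $\eta=L^2/\sqrt n$. For $n$ below an absolute constant, return $\widehat A$. Otherwise define
$$m_2(w)=\frac{\sum_jb_j|b_j-w|^{-2}}{\sum_j|b_j-w|^{-2}},\qquad S(w,t)=\frac{(1-\tau)\,|1+H_2'(w)|}{\tau+\kappa_2(w)-(1-\tau)|H_2'(w)|},\qquad\tau=\frac t{\Im w}.$$

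**Definition 2.1.** A Lipschitz path $\gamma:[\eta,2]\to\mathbb C$ is *admissible at $x$* if, for almost every $t$,
$$\Im\gamma\ge t,\qquad |F_2(\gamma)-\hat F(x+\mathrm it)|\le\frac L{nt^2}\,\Im\hat F(x+\mathrm it),\qquad|\dot\gamma-\mathrm i|\le S(\gamma,t)+\frac1n .$$

The second condition asks $\gamma$ to invert $F_2$ approximately. The third is a speed limit that selects the branch. Some such condition is needed. If half the $b_j$ equal $1$ and half equal $-1$, then $F_2(w)=w-1/w$ takes the same value at $w$ and $-1/w$.

For each $i$, compute $\hat e_i$ as follows.

1. Set $\hat e_i=0$. Stop if $|y_i|>2$.
2. Find a path $\gamma$ admissible at $y_i$ by the grid search of Section A.5. Stop if none is found.
3. Go through the heights $t=2^j\eta\le2$, $j\ge0$, in decreasing order. At each one, move $\hat e_i$ to the nearest point of
$$I_t=\Big\{e:\ |e-m_2(\gamma(t))|\le\frac\eta t\,|\hat F(y_i+\mathrm it)|\Big\}.$$

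Return $\widetilde A=\sum_i(y_i-\hat e_i)u_iu_i^\top$. Note that $|\hat e_i|\le\delta$ always.

### 2.2 Approximately known noise spectrum

The following version is suited to noise ensembles whose eigenvalues are random but concentrated.

**Theorem 2.3.** *Let $1\le N\le n$, and let $b'\in[-\delta,\delta]^n$ satisfy $\max_j|b_j'-b_j|\le M/N$. Run the estimator with $b'$, and with $N$ replacing $n$ in $\eta$ and in Definition 2.1, keeping $L=\log n$. Return $\widehat A$ if $N\le L^8$. Then Theorem 2.1 holds with $n/\sqrt N$ in place of $\sqrt n$.*

## 3 Proof Sketch of Theorem 2.1

We may assume that $M=1$, that $n$ is large, and that $k\le n/2$, because the sum in (2) never exceeds $4n\delta^2$.

We use the subordination theorem for free convolution [4, 5]. It gives analytic self-maps $\omega_1,\omega_2$ of the upper half-plane such that
$$\omega_1=z+H_2(\omega_2),\qquad\omega_2=z+H_1(\omega_1). \tag{3}$$
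Put $g=g_2(\omega_2)$, $F=-1/g$ and $m=m_2(\omega_2)$. The function $m$ is the correction of [6], extended off the real axis. Let $\mathcal R=\{x+\mathrm it:|x|\le5,\ \eta/2\le t\le4\}$.

**Lemma 3.1.** *With probability at least $1-1/n$, $|\hat g-g|\le C\sqrt L\,\Im g/(nt^2)$ throughout $\mathcal R$.*

Approximate subordination goes back to [18, 13], and much finer local laws hold in the regular bulk [3]. Here we need an error relative to $\Im g$ with no regularity assumption.

**Lemma 3.2.** $\mathbb E\sum_{|y_i|\le2}\big(e_i-m(y_i+\mathrm i\eta)\big)^2\le Cn\eta L.$

As in work on eigenstate thermalization [8, 9], the proof bounds a trace with two resolvents and a centered observable. It rests on one integration by parts and the positivity of an integrated kernel.

The next lemma is the main step.

**Lemma 3.3.** *On the event of Lemma 3.1, for $|x|\le2$ the path $t\mapsto\omega_2(x+\mathrm it)$ is admissible at $x$, and every admissible path satisfies*
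$$|\gamma(t)-\omega_2(x+\mathrm it)|\le\frac{CL}{\sqrt n\,t}\,\Im\omega_2(x+\mathrm it).$$

Two nearby paths with almost equal values of $F_2$ can separate only where $F_2'$ is small. There the speed limit forces them to move almost in parallel. Their relative distance then grows no faster than $1/t$, which is exactly the exponent needed to reach height $n^{-1/2}$.

At the lowest height this bound is only polylogarithmically small. Step 3, a form of Lepski's method [16], keeps the more accurate value from a greater height unless $m$ has moved.

**Lemma 3.4.** *On the event of Lemma 3.1, $\sum_{|y_i|\le2}\big(\hat e_i-m(y_i+\mathrm i\eta)\big)^2\le Cn\eta L^2$.*

By Weyl's inequality at most $k$ indices have $|y_i|>2$, and each contributes at most $\delta^2$ to (2). The failure event contributes at most $4$. Since $n\eta L^2=\sqrt nL^4$, Lemmas 3.2 and 3.4 give Theorem 2.1.

## 4 Discussion

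### 4.1 Particular noise spectra

The rate $\sqrt n$ is a worst case over noise spectra. It comes from about $\sqrt n$ outliers of the noise, each within $O(n^{-1/2})$ of two eigenvalues of the signal. Regular noise spectra may allow a smaller excess risk. We have not determined the exact logarithmic factor, or the best dependence on $M/\delta$ when this ratio is large.

### 4.2 Other observation models

Rectangular and multiplicative noise have their own subordination equations, and the speed limit may have analogues there. Matrix completion is not covered, because its error is not orthogonally invariant.

## Appendix A. Proofs of Theorems 2.1–2.3

### A.1 Deterministic facts

The Nevanlinna representation gives $H_j(w)=\text{const}+\int(s-w)^{-1}d\pi_j(s)$, where $\pi_j\ge0$ has mass $\mathrm{Var}(\mu_j)$. Hence
$$\kappa_j(w)=\int\frac{d\pi_j(s)}{|s-w|^2},\qquad\Im F_j=(1+\kappa_j)\Im w,\qquad|H_j[w,w']|\le\sqrt{\kappa_j(w)\kappa_j(w')}. \tag{4}$$
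If $w$ moves by $\lambda\Im w$ with $\lambda$ small, then $\kappa_j$ changes by a factor $1+O(\lambda)$, while $F_j$ and $g_j$ move by $O(\lambda)$ times their imaginary parts. The map $w\mapsto-1/w$ preserves closeness in this relative sense. We use these facts freely.

Since $m_2=\Im(wg_2)/\Im g_2$, we have $w-m_2=-\bar g_2\,\Im w/\Im g_2$. Using $g_2'=g_2^2(1+H_2')$,
$$|\nabla m_2|=\frac{|g_2+(w-m_2)g_2'|}{\Im g_2}=\frac{|F_2|}{\Im F_2}\,\frac{|\kappa_2-H_2'|}{1+\kappa_2}\le\frac{2\kappa_2}{1+\kappa_2}\,\frac{|F_2|}{\Im F_2}. \tag{5}$$

Put $a=H_1'(\omega_1)$, $h=H_2'(\omega_2)$, $\kappa=\kappa_2(\omega_2)$ and $\tau=t/\Im\omega_2\le1$. The imaginary parts of (3) give
$$|a|\le\kappa_1(\omega_1)=\frac{1-\tau}{\tau+\kappa}.$$
Thus $T=(1-ah)^{-1}$ is analytic, $\Re T>0$, and $|T|\le\Im\omega_1/t\le1+t^{-2}$. Differentiating (3) gives $\omega_2'=(1+a)T=1+a(1+h)T$. With (5) and $\kappa|a|\le1$, this yields
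$$|\omega_2'-1|\le S(\omega_2,t),\qquad|\nabla m|\le2|T|\,\frac{|F|}{\Im F}. \tag{6}$$

### A.2 Integration by parts

Fix $z\in\mathcal R$ and put $\varepsilon=1/(nt)$, so that $\varepsilon/t\le4L^{-4}$. Define
$$\ell(X)=\mathbb E\langle XG\rangle,\quad g_n=\ell(I),\quad F_n=-1/g_n,\quad\rho=\Im g_n,\quad m_n=\Im\ell(E)/\rho.$$
At least $n/2$ of the $y_i$ lie in $[-2,2]$. Therefore, surely,
$$\|G\|_F^2/n=\Im\hat g/t\ge c,\qquad\|G(A+\mathrm i)\|_F=\|I+G(z+\mathrm i-E)\|_F\le C\|G\|_F. \tag{7}$$

Let $K_{jl}$ be the $(j,l)$ matrix unit minus its transpose. Let $\partial_{jl}$ be the derivative along the rotation of $E$ that it generates, so $\partial_{jl}E=[K_{jl},E]$. By Haar invariance, $\mathrm{div}\,\Psi=n^{-2}\sum_{j,l}(\partial_{jl}\Psi)_{lj}$ has mean zero for every smooth matrix function $\Psi$ of $E$. It is computed from
$$n^{-2}\sum_{j,l}\big(X[K_{jl},B]Z\big)_{lj}=\langle XB\rangle\langle Z\rangle-\langle X\rangle\langle BZ\rangle+n^{-1}\langle[X^\top,B]Z\rangle\qquad(B=B^\top). \tag{8}$$

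Let $q$ be an affine function of $E$ with bounded coefficients and slope $\dot q$. If $s=s(A)$ and $\|(A+\mathrm i)^{-1}s\|_2\le1$, then (7) and (8) give
$$\mathrm{div}(qGs)=(\langle qG\rangle-\dot q)\langle EGs\rangle-(\langle qEG\rangle-\dot q\langle E\rangle)\langle Gs\rangle+O(\varepsilon\Im\hat g). \tag{9}$$
Here $\langle EGs\rangle=\langle s\rangle-\langle(A-z)sG\rangle$. If $s=s(E)$ and $\|(E+\mathrm i)^{-1}s\|_2\le1$, they give
$$\mathrm{div}(qGs)=\langle qG\rangle(\langle EGs\rangle-\langle s\rangle)-(\langle qEG\rangle-\langle q\rangle)\langle Gs\rangle+O(\varepsilon\Im\hat g). \tag{10}$$

Each trace in (9) and (10) has gradient at most $C\|G\|_F/(nt)$ on the orthogonal group. By Lemma C.1 its variance is at most $C\varepsilon^2\rho/t\le C\varepsilon\rho$. So expectations of the products factor, with error $O(\varepsilon\rho)$.

### A.3 Proof of Lemma 3.1

**Lemma A.1.** *On $\mathcal R$ we have $|g_n-g|\le C(\varepsilon/t)\Im g$. Moreover $\int_{-4}^4(\rho/t)(m_n-m)^2dx\le CL$ for $\eta/2\le t\le2$.*

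*Proof.* **Step 1: approximate subordination functions.** Define
$$c_1=\ell(E+\mathrm i)-1,\qquad\xi_1=z-\frac{\ell(E(E+\mathrm i))-\langle E\rangle}{c_1},\qquad\mathcal E_1(s)=\ell((A-\xi_1)s)-\langle s\rangle$$
for $s=s(A)$. Define $c_2,\xi_2,\mathcal E_2$ by exchanging $A$ and $E$. We check below that $c_1,c_2\ne0$.

Use (9) with $q=E+\mathrm i$, and (10) with $q=z+\mathrm i-E$. For the latter choice $(A+\mathrm i)G=I+qG$, so $c_2=\ell(q)$ and $c_2\xi_2=\ell(qE)-\langle q\rangle$. We obtain
$$|c_1\mathcal E_1(s)|\le C\varepsilon\rho\,\|(A+\mathrm i)^{-1}s\|_2,\qquad|c_2\mathcal E_2(s)|\le C\varepsilon\rho\,\|(E+\mathrm i)^{-1}s\|_2. \tag{11}$$
The choice $q=I$ gives the same bounds with $g_n$ in place of $c_j$, and with $\xi_1^\circ=(\ell(A)-1)/g_n$ and $\xi_2^\circ=(\ell(E)-1)/g_n$ in place of $\xi_1,\xi_2$.

We need the following observation, which holds equally for $E$.

$(*)$ *If $|\ell((A-\xi)s)-\langle s\rangle|\le\theta\rho\|s\|_2$ for all $s=s(A)$, then $\Im\xi\ge t-\theta$.*

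To prove it, let $P_\alpha$ be the spectral projector of $A$ for the eigenvalue $\alpha$. Then $G_\alpha=\ell(P_\alpha)/\langle P_\alpha\rangle$ is the Stieltjes transform of a probability measure, so $\Im(-1/G_\alpha)\ge t$. The hypothesis says
$$\sum_\alpha\langle P_\alpha\rangle|(\alpha-\xi)G_\alpha-1|\le\theta\sum_\alpha\langle P_\alpha\rangle\Im G_\alpha .$$
So $|\alpha-1/G_\alpha-\xi|\le\theta$ for some $\alpha$, which proves $(*)$.

Since $|g_n|\ge\rho\ge ct$, $(*)$ gives $\Im\xi_j^\circ\ge-1/2$. Also $c_1=(\xi_2^\circ+\mathrm i)g_n$, $c_2=(\xi_1^\circ+\mathrm i)g_n$, and $c_1+c_2=(z+2\mathrm i+F_n)g_n$. Consequently
$$\min(|c_1|,|c_2|)\ge|g_n|/2,\qquad\max(|c_1|,|c_2|)\ge c. \tag{12}$$

**Step 2: the equations (3) hold approximately.** Put $r_1=\xi_2-z-H_1(\xi_1)$ and $r_2=\xi_1-z-H_2(\xi_2)$. We claim that, for $j=1,2$,
$$\Im\xi_j\ge t/2,\qquad|F_j(\xi_j)-F_n|\le C(\varepsilon/t)\Im F_n,\qquad|r_j|\le C\varepsilon\,(1+\kappa_j(\xi_j)). \tag{13}$$
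The argument is symmetric, so suppose $|c_2|\ge c$. For $j=2$, the first claim follows from $(*)$, and the second from (11) with $s=(E-\xi_2)^{-1}$.

Write $H=H_2(\xi_2)$. The matrix
$$s_0=(E+H)(E-\xi_2)^{-1}=I+F_2(\xi_2)(E-\xi_2)^{-1}$$
has trace zero and norm at most $2|F_2(\xi_2)|/\Im\xi_2$. Thus $\langle(E+\mathrm i)s_0\rangle=\langle E+H\rangle$, and the definitions give $c_1r_2=-\mathcal E_2((E+\mathrm i)s_0)$. By (11) and (12),
$$|r_j|\le C\varepsilon\,\frac{\Im F_n}{\Im\xi_j}\,\frac{|F_j(\xi_j)|}{|F_n|} \tag{14}$$
for $j=2$. This proves the third claim for $j=2$.

It follows that $\Im\xi_1\ge t+\kappa_2(\xi_2)\Im\xi_2-|r_2|\ge t/2$. Hence the derivation of (14) applies to $j=1$ too. Substitute (14) into $F_1(\xi_1)=F_2(\xi_2)+r_2-r_1$. Since $\varepsilon/t$ is small, we get $|F_1(\xi_1)|\le2|F_n|$, and then the remaining claims.

**Step 3: stability.** Let $\varepsilon'$ be the factor $C\varepsilon$ in the last bound of (13). Put
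$$v_j=\Im\xi_j-\varepsilon',\qquad\tau_j=t/v_j,\qquad d_j=|\xi_j-\omega_j|\big/\sqrt{v_j\Im\omega_j}.$$
By (13) and (3),
$$\kappa_2(\xi_2)v_2\le v_1-t/2,\qquad\kappa_2(\omega_2)\Im\omega_2\le\Im\omega_1,$$
and likewise with the indices exchanged. In particular $\tau_j\le2$.

Set $a_n=H_1[\xi_1,\omega_1]$ and $h_n=H_2[\xi_2,\omega_2]$. Then
$$\xi_1-\omega_1=h_n(\xi_2-\omega_2)+r_2,\qquad\xi_2-\omega_2=a_n(\xi_1-\omega_1)+r_1. \tag{15}$$
Using (4) and $\sqrt{v_1/\Im\omega_1}\le1+d_1$, we obtain
$$d_1\le(1-\tau_1/4)\,d_2+(\varepsilon'/t)(\tau_1+\tau_2)(1+d_1),$$
and symmetrically for $d_2$. Substituting each inequality into the other shows that $d=\max(d_1,d_2)$ satisfies $d\le C(\varepsilon/t)(1+d)$. So $d\le C\varepsilon/t$. Together with (13), this proves the first assertion.

**Step 4: comparison of $m_n$ and $m$.** Assume $\kappa>0$, since otherwise $E$ is scalar and $m_n=m$.

We have $|a_nh_n|^2\le(1-\tau_1/2)(1-\tau_2/2)$. So $T_n=(1-a_nh_n)^{-1}$ is analytic on $\mathcal R$, has real part at least $1/2$, and satisfies $|T_n|\le C\min_j\Im\omega_j/t$.

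By (15), $\xi_2-\omega_2=T_n(r_1+a_nr_2)$. Both $|a_n|$ and $\kappa_1(\xi_1)$ are at most $C/\kappa$, so $|\xi_2-\omega_2|\le C\varepsilon|T_n|(1+\kappa)/\kappa$. By (5),
$$|m_2(\xi_2)-m|\le C\varepsilon|T_n|\,|F|/\Im F. \tag{16}$$
Next, $s=(E-m_2(\xi_2))(E-\xi_2)^{-1}$ has real trace and norm at most $C|g_n|/\rho$. Hence
$$\rho\,|m_n-m_2(\xi_2)|=|\Im\mathcal E_2(s)|\le C\varepsilon.$$
Using $\rho\ge ct$ and $\Im F\ge\Im\omega_2$, we conclude that
$$\frac\rho t(m_n-m)^2\le\frac{C\varepsilon^2}t\Big(\frac1\rho+\frac{|T_n|^2}{\Im F}\Big)\le C|T_n|.$$
Lemma C.2 completes the proof. ∎

To prove Lemma 3.1, let $D$ be the $L^p$ norm of $\hat g-g_n$, with $p=10L$. Lemma C.1 gives $D\le C\varepsilon\sqrt{p(\rho+D)/t}$. Since $\rho\ge ct$, this implies $D\le C\sqrt L\,(\varepsilon/t)\rho$. Apply Markov's inequality on an $n^{-3}$-net of $\mathcal R$, together with Lemma A.1. Both $\hat g$ and $g$ are $n$-Lipschitz on $\mathcal R$, so the bound extends from the net. ∎

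### A.4 Proof of Lemma 3.2

Put $B=E-m_n(z)$, $\phi=\langle BG\rangle$ and $Q=\langle GB\bar GB\rangle$. Then $Q$ is real and $\mathbb E\,\Im\phi=0$. By (8),
$$\frac1{2\mathrm i}\,\mathrm{div}(GB\bar G)=Q\,\Im\hat g-\frac{(\Im\phi)^2}t+\Im(\phi\,\overline{\hat g})+O(\varepsilon\Im\hat g/t).$$
By Lemma C.1, $\hat g$, $\phi$ and $tQ$ have variance at most $C\varepsilon^2\rho/t$. Take expectations and divide by $\rho$:
$$\mathbb EQ\le|\mathbb E\phi|+C\varepsilon/t\le\frac2n\,\mathbb E\sum_i\frac1{|y_i-z|}+C. \tag{17}$$

In the eigenbasis of $\widehat A$,
$$Q=\frac1n\sum_i\frac{(e_i-m_n)^2}{|y_i-z|^2}+\frac1n\sum_{i\ne j}(u_i^\top Eu_j)^2\,k_{ij}(x),\qquad k_{ij}(x)=\Re\frac1{(y_i-z)(y_j-\bar z)}.$$
The off-diagonal coefficients do not depend on $x$, and
$$\int_{\mathbb R}k_{ij}\,dx=\frac{4\pi t}{(y_i-y_j)^2+4t^2}>0.$$

Let $\chi$ be the piecewise linear function equal to $1$ on $[-3,3]$ and $0$ outside $[-4,4]$. Subtracting $\chi(y_i)\int k_{ij}\ge0$ gives
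$$\int\chi k_{ij}\,dx\ge-C\int\frac{dx}{(1+|x-y_i|)\,|y_j-z|}\ge-CL.$$
Integrate (17) against $\chi$, use $\|E\|_F^2\le n$, and replace $m_n$ by $m$ using Lemma A.1. For $\eta/2\le t\le2$ this gives
$$\mathbb E\sum_i\int\chi(x)\,\frac{(e_i-m(z))^2}{|y_i-z|^2}\,dx\le CnL. \tag{18}$$

Finally, $m=\Im(\omega_2g)/\Im g$ is a ratio of harmonic functions. Its value at $y_i+\mathrm i\eta$ is therefore its $\Im g$-weighted average over the disc of radius $\eta/2$ about that point. The weights are comparable by Harnack's inequality. Apply Jensen's inequality and integrate (18) over $t\in[\eta/2,3\eta/2]$. ∎

### A.5 Proof of Lemma 3.3

The path $\omega(t)=\omega_2(x+\mathrm it)$ is admissible by (6) and Lemma 3.1. Let $\gamma$ be any admissible path. Put $v=\Im\omega$, $\tau=t/v$, $\kappa=\kappa_2(\omega)$ and $\lambda=|\gamma-\omega|/v$. The two residual conditions give
$$|1+H_2[\omega,\gamma]|\,\lambda\le\frac{3L}{nt^2}(1+\kappa). \tag{19}$$
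At $t=2$, both $|H_2[\omega,\gamma]|$ and $\kappa$ are at most $1/4$, so $\lambda\le CL/n$.

Consider an interval of heights on which
$$L/\sqrt n\le t\lambda\le L^{3/2}/\sqrt n. \tag{20}$$
There $\lambda\le L^{-1/2}$. Write $\zeta=\lambda+1/L$.

**The derivative of $F_2$ is small at both paths.** By (19) and (20), $|1+H_2[\omega,\gamma]|\le3(1+\kappa)\lambda/L$. Since $|H_2[\omega,\gamma]|\le2\kappa$, this forces $\kappa\ge1/3$. Moreover
$$|H_2'(\omega)-H_2[\omega,\gamma]|=\Big|(\omega-\gamma)\int\frac{d\pi_2(s)}{(s-\omega)^2(s-\gamma)}\Big|\le(1+O(\lambda))\,\kappa\lambda.$$
So $h=H_2'(\omega)$ satisfies $|1+h|\le(1+O(\zeta))\kappa\lambda$. The same bound holds at $\gamma$.

**The speed limit.** Let $d=\kappa-|h|\in[0,\kappa]$. From $|h|\le1+2\kappa\lambda$ we get $1+\kappa\ge2\kappa(1-\lambda)-d$. The denominator of $S(\omega,t)$ therefore satisfies
$$\tau(1+\kappa)+(1-\tau)d\ \ge\ 2\tau\kappa(1-\lambda)+(1-2\tau)d\ \ge\ \kappa\big(\min(2\tau,1)-2\tau\lambda\big)\ \ge\ \frac{2\tau\kappa}{1+\tau}(1-2\lambda).$$
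The same calculation applies at $\gamma$, where $\tau$ and $\kappa$ change by factors $1+O(\lambda)$. The slack $1/n$ is negligible because $\lambda v\ge L/\sqrt n$. Hence
$$t|\dot\omega-\mathrm i|,\ \ t|\dot\gamma-\mathrm i|\ \le\ \tfrac12\big(1-\tau^2+O(\zeta)\big)\,|\gamma-\omega|.$$

**A Lyapunov function.** In the variable $s=-\log t$, the last display gives
$$\frac d{ds}\log|\gamma-\omega|\le1-\tau^2+O(\zeta),\qquad\frac d{ds}\log v=-\tau+O(\zeta),\qquad\frac{d\tau}{ds}=-\tau+\tau^2+O(\zeta).$$
The main terms cancel:
$$\frac d{ds}\big(\log(t\lambda)+\tau\big)\le-1+(1-\tau^2)+\tau-\tau+\tau^2+O(\zeta)=O(\zeta).$$
By (20), $\int\zeta\,ds\le C$ on the interval. Also $0\le\tau\le1$. So, as $t$ decreases, $t\lambda$ grows by at most a constant factor on any such interval. It starts below the range (20), so it never reaches the upper end, and it is at most $CL/\sqrt n$ throughout. ∎

**Finding a path.** Consider the region $\Im w\ge t\ge\eta$, $|w|\le n$, which contains the true path. On it, $F_2$ and $S$ are $n^{O(1)}$-Lipschitz, since the denominator of $S$ is at least $\tau$. The functions $\hat F$ and $\omega_2'$ are also $n^{O(1)}$-Lipschitz in $t$.

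Take a time grid of mesh about $n^{-C}$ and a spatial grid of mesh $n^{-2C}$, with $C$ large. Join points at consecutive times if the segment between them satisfies Definition 2.1 at its endpoints, with the tolerances $L/(nt^2)$ and $1/n$ halved. Every path through this layered graph is admissible.

On the event of Lemma 3.1, the true path meets the residual condition with $C\sqrt L$ in place of $L$, and the speed condition with no slack. Rounding it, upward in the imaginary part, gives a path through the graph. Breadth-first search therefore finds one in polynomial time.

### A.6 Proof of Lemma 3.4

By Lemma 3.3 and (5),
$$|m_2(\gamma(t))-m(y_i+\mathrm it)|\le\frac{CL}{\sqrt n\,t}|F(y_i+\mathrm it)|,$$
so $m(y_i+\mathrm it)\in I_t$.

Let $D_t$ be the distance from $\hat e_i$ to $m(y_i+\mathrm it)$ after the step at height $t$. Then $D_t\le|I_t|$. Also $D_t\le D_{2t}+\int_t^{2t}|\nabla m|$, because projecting onto $I_t$ cannot increase the distance to a point of $I_t$. Hence
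$$D_t^2\le D_{2t}^2+2|I_t|\int_t^{2t}|\nabla m|.$$
By the Schwarz–Pick lemma, $|F|$, $|T|$ and $\Im g$ change by bounded factors on $\{|x-y_i|\le t\}\times[t,2t]$. At the top height $|I_t|\le C\eta$. Sum over heights, using (6) and $|F|^2/\Im F=1/\Im g$:
$$D_\eta^2\le C\eta^2+C\eta\int_\eta^2\frac{|T(y_i+\mathrm it)|}{\Im g(y_i+\mathrm it)}\,\frac{dt}t .$$

At most $2nt\,\Im\hat g(x+\mathrm it)\le4nt\,\Im g(x+\mathrm it)$ eigenvalues lie within $t$ of $x$. Therefore, by Lemma C.2,
$$\sum_{|y_i|\le2}\frac{|T(y_i+\mathrm it)|}{\Im g(y_i+\mathrm it)}\le Cn\int_{-4}^4|T(x+\mathrm it)|\,dx\le CnL.$$
Integrating in $t$ proves the lemma, and with it Theorem 2.1. ∎

### A.7 Proof of Theorem 2.2

Take $M=1$. Averaging over conjugations does not increase the supremum, so assume the estimator is equivariant. It then has the form (2), with the $\hat e_i$ depending only on the eigenvalues of $\widehat A$.

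We use large constants $C_2,C_1,C_0$, chosen in that order. Other constants do not depend on them.

**The prior.** Let $r=\lfloor\sqrt n/L^{C_0}\rfloor$. Put $b_j=\frac12+\frac j{4r}$ for $j\le r$, and $b_j=0$ otherwise. Let $A_0$ be diagonal with $2r$ nonzero entries $b_j+a_{jp}/\sqrt n$, $p=1,2$. The $a_{j1}$ are uniform on $[1,2]$ and the $a_{j2}$ on $[-2,-1]$, all independent.

Let $A=A_0+n^{-10}Z$, where $Z$ is a GOE matrix with unit off-diagonal variance. We discard the exponentially unlikely event $\|Z\|_2>n$, so that $\|A\|_2\le1$.

Write $A_0+E=VV^\top$, where the columns of $V$ are the $3r$ eigenvectors of $A_0$ and $E$ with nonzero eigenvalue, each scaled by the square root of that eigenvalue. The nonzero eigenvalues of $A_0+E$ are those of $\mathcal H=V^\top V$.

The inner products between the two sets of unit eigenvectors form a $2r\times r$ corner $W/\sqrt n$ of a Haar matrix. Except with probability $n^{-10}$, all entries of $W$ are at most $L$ in modulus. We work on that event.

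Group the coordinates into $r$ triples. The $j$th diagonal block of $\mathcal H$ is $b_j+\mathcal B(\theta_j)/\sqrt n$, where
$$\mathcal B(\theta)=\begin{pmatrix}a_1&0&x_1\\0&a_2&x_2\\x_1&x_2&0\end{pmatrix},\qquad\theta=(a_1,a_2,x_1,x_2).$$
Entries outside these blocks have modulus at most $L/\sqrt n$.

**Localization.** Let $(y,\varphi)$ be a unit eigenpair of $\mathcal H$, and let $b_j$, $j\le r$, be nearest to $y$. For $l\ne j$, the $l$th block of the eigenvalue equation gives
$$|\varphi_l|\le\frac{Cr}{|l-j|}\,\frac L{\sqrt n}\sum_{l'}|\varphi_{l'}|.$$
Thus $\sum_{l\ne j}|\varphi_l|\le CL^{2-C_0}$. The $j$th block then gives
$$\big|\big(\mathcal B(\theta_j)-\sqrt n(y-b_j)\big)\varphi_j\big|\le\vartheta:=L^{4-C_0}.$$

At most three orthonormal vectors can concentrate this way on one block, so each block has exactly three. Their rescaled eigenvalues $\mathbf y_j\in\mathbb R^3$ are within $C\vartheta$ of the eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ of $\mathcal B(\theta_j)$.

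Call a block *$\mu$-regular* if $|x_1|,|x_2|\ge\mu$. This fails with probability at most $C\mu$. We have
$$|\det(a_p-\mathcal B)|=x_p^2\,(a_1-a_2). \tag{21}$$
By interlacing, the $\lambda$'s of a $\mu$-regular block are separated by $c\mu^2/L^2$. So $\varphi$ is within $C\vartheta L^2/\mu^2$ of the corresponding eigenvector of $\mathcal B$.

The eigenvector $u=V\varphi/\sqrt y$ of $A_0+E$ has $u^\top Eu$ equal to $y$ times the squared mass of $\varphi$ on the noise coordinates. For the top eigenvalue of the block, it follows that
$$e_i=b_j\,p(\theta_j)+O(\vartheta L^2/\mu^2),\qquad p(\theta)=\frac{(\lambda_1-a_1)(\lambda_1-a_2)}{(\lambda_1-\lambda_2)(\lambda_1-\lambda_3)}. \tag{22}$$
The analogous formula holds for the other two eigenvalues. For $\mu$ a power of $1/L$, adding $n^{-10}Z$ does not affect these estimates. The remaining $n-3r$ eigenvectors have $0\le e_i\le n^{-8}$.

**When the spectrum is known.** Insert the observed eigenvalues and those of $A$ into (22), clip to $[0,1]$, and use $\hat e_i=0$ on the remaining eigenvectors. This estimator is equivariant. With $\mu=L^{-C_1}$, averaging over the prior gives
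$$\mathbb E\,[R^*(A)-\mathrm{opt}]\le Cr\big(\mu+\vartheta^2(L/\mu)^C\big)+1\le CrL^{-C_1} \tag{23}$$
for $C_0$ large.

**When the spectrum is unknown.** Each block has four parameters but only three eigenvalues. We turn this into a volume bound.

Let $J$ be the set of $L^{-2}$-regular blocks. With probability $1-o(1)$, at most $r/L$ blocks lie outside $J$. We make two changes, each costing $o(1)$ in total variation.

First, replace the entries of $W$ by independent standard normals. Jiang [12] proved that this costs $o(1)$ when both dimensions of the corner are $o(\sqrt n)$.

Second, the observed spectrum is distributed as that of $\Lambda+n^{-10}Z$, where $\Lambda$ is the diagonal matrix of eigenvalues of $A_0+E$ and $Z$ is independent of it. Round the entries of $\Lambda$ from blocks outside $J$ to multiples of $n^{-20}$. This shifts a Gaussian by $o(1)$ standard deviations. The list $\mathbf q$ of rounded values has at most $n^{63r/L}=e^{63r}$ possibilities.

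Condition on $J$, on the off-block entries of $W$, on $\theta_j$ for $j\notin J$, on the signs of the $x$'s, and on all $|x_p|\le L$. Then $\theta_J=(\theta_j)_{j\in J}$ has density at most $C^{|J|}$ on a box. Put $\Phi(\theta_J)=(\mathbf y_j,p(\theta_j))_{j\in J}$. We claim that
$$\|\theta_J-\theta_J'\|_\infty\le L^C\,\|\Phi(\theta_J)-\Phi(\theta_J')\|_\infty. \tag{24}$$

Suppose first that $\mathbf y_j$ is replaced by $\lambda(\theta_j)$. The trace gives $a_1+a_2$, and (22) gives $(\lambda_1-a_1)(\lambda_1-a_2)$. These determine $a_1$ and $a_2$, which differ by at least $2$. Then (21) determines $x_1$ and $x_2$. Each operation is $L^C$-Lipschitz on the relevant values, so (24) holds in this case.

It remains to compare $\mathbf y_j$ with $\lambda(\theta_j)$. Along a direction with $\|\dot\theta\|_\infty\le1$, a coordinate of $\mathbf y_j$ has derivative $\sum_l\varphi_l^\top\dot{\mathcal B}_l\varphi_l+O(L/\sqrt n)$. The error term comes from the off-block entries. By localization, this is within $\vartheta L^C$ of the derivative of the matching coordinate of $\lambda(\theta_j)$. The box is convex, so $\mathbf y_j-\lambda(\theta_j)$ is $\vartheta L^C$-Lipschitz. This proves (24) for $C_0$ large.

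Let $\hat p_j=\hat e_i/b_j$ for the top index $i$ of block $j$. For fixed $Z$ and a fixed value of $\mathbf q$, the vector $\hat p$ is a function of $(\mathbf y_j)_{j\in J}\in[-CL,CL]^{3|J|}$. Consider the set of $\theta_J$ on which
$$\sum_{j\in J}(\hat p_j-p(\theta_j))^2\le L^{-2C_2}|J|.$$
Its image under $\Phi$ has volume at most $(CL^{3-C_2})^{|J|}$. By (24), its probability is at most $L^{(C-C_2)|J|}$, which is below $e^{-64r}$ for $C_2$ large.

A union bound over $\mathbf q$ shows that the displayed inequality fails with probability $1-o(1)$. By (22), with $C_0$ large,
$$\mathbb E\sum_i(\hat e_i-e_i)^2\ge c\,rL^{-2C_2}.$$
Take $C_1=2C_2+1$, use (2), and subtract (23). The prior average of the excess over $R^*(A)$ is at least $c\,rL^{-2C_2}$, and hence so is the supremum. ∎

### A.8 Proof of Theorem 2.3

The bound is trivial if $N\le L^8$. Otherwise put $\varepsilon=1/(Nt)$. Section A.2 and Steps 1–2 of Lemma A.1 remain valid for the true $b$.

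Replacing $b$ by $b'$ changes $g_2(\xi_2)$ by at most $C\rho/(N\Im\xi_2)$. So $H_2(\xi_2)$ changes by at most $C(1+\kappa_2)/N$, and $m_2(\xi_2)$ by at most $C|F_n|/(N\Im F_n)$. These errors are absorbed in (13) and (16).

Define $\omega_1,\omega_2,g,m$ using $b'$. The rest of the proof is unchanged, with $N$ replacing $n$ in the tolerances and in (19) and (20). The resulting bound is $Cn\eta L^2=CnL^4/\sqrt N$. ∎

## Appendix B. Proof of corollaries

**Corollary 2.1.** If $X$ attains $\mathrm{opt}$, then $[A,E]=[A-X,\widehat A]$. Hence $\|[A,E]\|_F^2\le16M^2\,\mathrm{opt}$.

By Schur's lemma, the traceless part of $E$ has isotropic covariance on the traceless symmetric matrices. This gives
$$\mathbb E\|[A,E]\|_F^2=\frac{2n^3}{(n+2)(n-1)}\mathrm{Var}(\mu_1)\mathrm{Var}(\mu_2)\ge n\,\mathrm{Var}(\mu_1)\mathrm{Var}(\mu_2).$$
Apply Theorem 2.1 with $k=0$, and use $R^*(A)\ge\mathbb E\,\mathrm{opt}$. ∎

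**Corollary 2.2.** For $M=K\delta$ we have $k\le rK^{-1/\beta}$. Choose $K\ge1$ with $K^{2+1/\beta}=r/(\sqrt nL^4)$, which balances the two terms in Theorem 2.1. ∎

## Appendix C. Technical lemmas

**Lemma C.1 (Concentration).** *Let $f$ be a smooth function of a Haar matrix in $SO(n)$, with gradient taken in the Frobenius metric. For $p\ge2$,*
$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt{p/n}\;\big\|\,|\nabla f|\,\big\|_{L^p}.$$

This combines the logarithmic Sobolev inequality on $SO(n)$, with constant $C/n$ [2, Section 4.4], and the moment bound of [1]. The law of $E$ in (1) is the same whether $O$ is Haar on $O(n)$ or on $SO(n)$.

**Lemma C.2 (Kolmogorov-type bound).** *Let $T$ be analytic on $\mathcal R$, with $\Re T>0$ and $|T|\le C/t^2$. Then $\int_{-4}^4|T(x+\mathrm it)|\,dx\le CL$ for $\eta/2\le t\le2$.*

*Proof.* Let $p=1-1/L$. Since $|T|\le Cn$ and $|\arg T|<\pi/2$,
$$|T|\le C|T|^p\le\frac{C\,\Re(T^p)}{\cos(p\pi/2)}\le CL\,\Re(T^p).$$
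The function $\Re(T^p)$ is positive and harmonic on the rectangle $[-5,5]\times[t,4]$. Harmonic measure from $3\mathrm i$ has density at least $c$ on $[-4,4]\times\{t\}$. So $\int_{-4}^4\Re(T^p)\,dx\le C|T(3\mathrm i)|^p\le C$. ∎
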